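\documentclass[preprint, 12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bbe}{\mathbf{e}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{The Stochastic Knapsack Game with Static Selection: A Short Proof of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lu's monotonicity theorem for the stochastic knapsack game, in which several sellers compete for unit demands and an accepting seller is selected with a fixed probability. Under this rule the competitors cancel from the dynamic recursion, so each value function is that of a single seller problem. All six properties in the theorem, with one misprinted sign corrected, then follow from a scalar inequality. The two properties that concern competitors hold with equality.
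\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A seller with limited stock and a deadline has to weigh each offer against the value of keeping a unit for later. The stochastic knapsack problem is the standard model of this decision. When each buyer asks for one unit, the marginal value of inventory is known to fall as the stock grows and as the deadline approaches, see, e.g., \cite{DLR1972}, \cite{LeeHersh1993}, \cite{PRK1996}, \cite{Lu2018}, and the book \cite{TvR2004}. Models with competing sellers are studied in \cite{NS2005} and \cite{GallegoHu2014}.

Lu \cite{Lu2019} introduced a game version of the problem, in which sellers with private inventories face the same buyers and are selected with static probabilities. The main result, Theorem~2 of that paper, lists six monotonicity properties of the value functions. Its proof, the only one we know of, carries four of them through a joint induction. Each is split into cases according to which seller is selected and at which states the demand is accepted.

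We replace that argument by two short steps. First, a seller's chance of being selected does not depend on what the others do, so the competitors cancel from the recursion. This removes the sales records and the beliefs, and settles two of the six properties. Second, the remaining marginal values in consecutive periods interlace, because $x\mapsto(p-x)^+$ has slopes between $-1$ and $0$. Neither step compares acceptance decisions at different states.

Our contribution is the first step, which is not made in \cite{Lu2019}. The second is classical, and we prove it in full. The recursion for the marginal values is a form of the threshold recursion of Derman, Lieberman and Ross \cite{DLR1972}. The induction from concavity to interlacing and back is also used for a single seller, with a case analysis, in \cite[Theorem~1]{Lu2018}.

Sec.~\ref{sec:models} describes the model, and Sec.~\ref{sec:dp} reduces its recursion to that of one seller. Sec.~\ref{sec:monotonicity} states the theorem and its consequences, and Sec.~\ref{sec:conclusions} concludes. The proof of the theorem is completed in the Appendix.

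\section{Models and Preliminaries}
\label{sec:models}

\subsection{Model Descriptions}

The model is that of \cite{Lu2019}; all references to the text of that paper are to its arXiv version. There are $N$ sellers and $T<\infty$ periods. In each period one buyer offers a price for one unit. The prices are independent of each other and of the initial inventories, and are distributed as $P\ge 0$, where $\pr[P=p_i]=\theta_i$ for $i=1,\ldots,I$. Stock left after period $T$ is worth nothing.

Having seen the price $p_i$ in period $t$, each seller with stock accepts or rejects it. Let $A_t(i)$ be the set of those who accept. The buyer follows the {\it random selection rule with static probabilities}: there are fixed numbers $\pi_1,\ldots,\pi_N\ge0$ with sum one, and each $m\in A_t(i)$ makes the sale with probability $\pi_m$. With the remaining probability $1-\sum_{m\in A_t(i)}\pi_m$ the demand is lost.

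Each seller knows its own inventory and the vector $\bs=(s_1,\ldots,s_N)$ of cumulative sales, and has a probability distribution for the inventories of the others. We write $\ex_{n,t}$ for expectation given the information of seller $n$ at time $t$. How these beliefs are formed will not matter. Finally, $\bbe_m$ is the $m$-th unit vector, and $x^+=\max(x,0)$.

\section{The Dynamic Recursion and its Reduction}
\label{sec:dp}

Let $v_n(t,d,\bs)$ be the value, that is, the best expected revenue from period $t$ on, of seller $n$ with $d$ units in stock and sales record $\bs$. If the price is $p$ and the accepting set is $A$, then either $n$ sells, or a competitor sells, or nobody does. The payoff of $n$ is therefore
\begin{align}
w(p,A)={}&\mathbf{1}\{n\in A\}\,\pi_n\,[\,p+v_n(t+1,d-1,\bs+\bbe_n)\,]\nonumber\\
&+\sum_{m\in A\setminus\{n\}}\pi_m\,v_n(t+1,d,\bs+\bbe_m)\nonumber\\
&+\Big(1-\sum_{m\in A}\pi_m\Big)\,v_n(t+1,d,\bs),
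\label{eqn:payoff}
\end{align}
where the first term is absent if $d=0$. In the equilibrium of \cite{Lu2019}, seller $n$ accepts exactly when $d\ge1$ and the {\it balance inequality}
\begin{align}
\label{eqn:balance}
p\ge \ex_{n,t}[v_n(t+1,d,\bs)-v_n(t+1,d-1,\bs+\bbe_n)]
\end{align}
holds. The values are then determined by
\begin{align}
\label{eqn:recursion}
v_n(t,d,\bs)=\sum_{i=1}^I\theta_i\,\ex_{n,t}[w(p_i,A_t(i))],\qquad v_n(T+1,d,\bs)=0.
\end{align}
In particular $v_n(T,d,\bs)=\pi_n\ex[P]$ for $d\ge1$, which is the boundary condition in \cite{Lu2019}. Display (3.4) of that paper contains misprints, such as the argument $d_n+\bs$. We have written \eqref{eqn:payoff} from the three outcomes listed in the proof of its Proposition~1.

Fix $n$ and put $g(x)=\pi_n\ex[(P-x)^+]$. Define numbers $V(t,d)$ by $V(T+1,d)=V(t,0)=0$ and
\begin{align}
\label{eqn:single}
V(t,d)=V(t+1,d)+g(\Delta(t+1,d)),\qquad t\le T,\ d\ge1,
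\end{align}
where $\Delta(t,d)=V(t,d)-V(t,d-1)$. This is the recursion of a lone seller who meets a buyer with probability $\pi_n$ in each period.

\begin{pro}
\label{pro:reduction}
Under the static selection rule, $v_n(t,d,\bs)=V(t,d)$ for all $t$, $d$ and $\bs$, whatever the beliefs of the sellers.
\end{pro}

\noindent{\bf Proof } Both sides vanish at $T+1$. Suppose that they agree at $t+1$. Then a competitor's sale and a lost demand leave seller $n$ with the same value $V(t+1,d)$. For $d=0$ this gives $w=0$, as required. For $d\ge1$, \eqref{eqn:payoff} becomes
\begin{align}
\label{eqn:cancel}
w(p,A)=V(t+1,d)+\mathbf{1}\{n\in A\}\,\pi_n\,[\,p-\Delta(t+1,d)\,].
\end{align}
By \eqref{eqn:balance}, seller $n$ accepts exactly when the bracket is nonnegative. Hence the last term equals $\pi_n(p-\Delta(t+1,d))^+$, and averaging over $p$ gives the right hand side of \eqref{eqn:single}. $\Box$

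\medskip
\noindent{\bf Remark } The same identity confirms that $V$ is the best expected revenue, so the equilibrium result of \cite{Lu2019} need not be assumed. Let all sellers use arbitrary nonanticipating strategies. Let $D_t$ be the stock of seller $n$ at the start of period $t$, let $R_t$ be its revenue in that period, and let $\mathcal{F}_t$ be the whole history before that period, including all inventories. Given $\mathcal{F}_t$, the price and the accepting set, the mean of $R_t+V(t+1,D_{t+1})$ is the right hand side of \eqref{eqn:cancel} with $d=D_t$, or zero if $D_t=0$. Thus
\[
\ex[R_t+V(t+1,D_{t+1})\mid\mathcal{F}_t]\le V(t,D_t),
\]
with equality if $n$ follows \eqref{eqn:balance}. Summing over periods shows that no strategy earns more than $V$ in expectation, and that \eqref{eqn:balance} earns $V$, whatever the competitors do.

\section{Monotonicity of the Value Functions and its Implications}
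\label{sec:monotonicity}

We now state Theorem~2 of \cite{Lu2019}, keeping the numbering of its parts. The proof is in the Appendix.

\begin{thm}
\label{thm:monotone}
Consider the model of Sec.~\ref{sec:models}, with the static selection rule. The following hold for every seller $n$, every $1\le t\le T$, and both choices of $d'\in\{d-1,d\}$, whenever the inventories and sales records that appear are nonnegative.
\begin{itemize}
\item[(1)] Monotonicity in inventory: $v_n(t,d,\bs)\ge v_n(t,d-1,\bs)$.
\item[(2)] Monotonicity in sales: $v_n(t,d,\bs)\le v_n(t,d,\bs+\bbe_m)$ for every $m$.
\item[(3)] Monotonicity in time: $v_n(t,d,\bs)\ge v_n(t+1,d,\bs)$.
\item[(4)] Concavity in inventory:
\begin{align*}
&v_n(t,d,\bs)-v_n(t,d-1,\bs+\bbe_n)\\
&\qquad\ge v_n(t,d+1,\bs)-v_n(t,d,\bs+\bbe_n).
\end{align*}
\item[(5)] Submodularity in time and inventory:
\begin{align*}
&v_n(t,d,\bs)-v_n(t,d',\bs+\bbe_n)\\
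&\qquad\ge v_n(t+1,d,\bs)-v_n(t+1,d',\bs+\bbe_n).
\end{align*}
\item[(6)] Submodularity across sellers: for $m\ne n$,
\begin{align*}
&v_n(t,d,\bs)-v_n(t,d',\bs+\bbe_n)\\
&\qquad\ge v_n(t,d,\bs-\bbe_m)-v_n(t,d',\bs+\bbe_n-\bbe_m).
\end{align*}
\end{itemize}
Moreover, (2) and (6) are equalities, and all six statements remain true when $\ex_{n,t-1}$ or $\ex_{n,t}$ is applied to any of their terms.
\end{thm}

\noindent{\bf Remark } In \cite{Lu2019}, parts (5) and (6) are stated with $d'=d$ and treated in the appendix with $d'=d-1$; we cover both. The statement of (6) there, display (4.3), has a plus sign between the two terms on the right, whereas the appendix has the minus sign used here. The plus sign is a misprint: at $t=T$ and $d\ge1$ it would give $0\ge2\pi_n\ex[P]$.

\medskip
By Proposition~\ref{pro:reduction}, the balance inequality reads $p\ge\Delta(t+1,d)$. Together with (4) and (5), this describes the equilibrium policy.

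\begin{pro}
\label{pro:policy}
Under the static selection rule, a seller's acceptance threshold is nonincreasing in time and in its own inventory. Neither the threshold nor the seller's expected revenue depends on the inventories or the sales of its competitors.
\end{pro}

\noindent{\bf Remark } Propositions 3--5 of \cite{Lu2019} compare revenues and decisions as the competitors' inventories or sales vary. Proposition~\ref{pro:policy} shows that these comparisons hold in the weak sense, and that they are never strict.

\section{Conclusions}
\label{sec:conclusions}

With static selection probabilities, the stochastic knapsack game separates into $N$ single seller problems, and its monotonicity theorem follows from the interlacing of their marginal values. The separation is a feature of this selection rule. Suppose instead that the probabilities were rescaled to sum to one over the accepting sellers. In the last period, one of two equally weighted sellers would then earn $\ex[P]$ against a sold-out competitor and $\ex[P]/2$ against a stocked one. Such rules lie outside the theorem of \cite{Lu2019}, and we make no monotonicity claim for them.

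\appendix

\section{Proof of Theorem \ref{thm:monotone}}
\label{sec:proof}

\subsection*{Interlacing of the marginal values}

For $x\le y$ we have $0\le(p-x)^+-(p-y)^+\le y-x$. Since $0\le\pi_n\le1$, it follows that
\begin{align}
\label{eqn:scalar}
x\le x+g(x)-g(y)\le y.
\end{align}
We claim that
\begin{align}
\label{eqn:interlace}
\Delta(t,d+1)\le\Delta(t+1,d)\le\Delta(t,d),\qquad 1\le t\le T,\ d\ge1.
\end{align}
We use backward induction on $t$. The sequence $\Delta(t+1,\cdot)$ is nonincreasing: it is zero if $t=T$, and otherwise \eqref{eqn:interlace} at $t+1$ applies. So for $d\ge1$ we may take $x=\Delta(t+1,d+1)$ and $y=\Delta(t+1,d)$ in \eqref{eqn:scalar}. Subtracting \eqref{eqn:single} at $d$ from \eqref{eqn:single} at $d+1$ gives $\Delta(t,d+1)=x+g(x)-g(y)$. Hence
\[
\Delta(t+1,d+1)\le\Delta(t,d+1)\le\Delta(t+1,d),\qquad d\ge1.
\]
This is all of \eqref{eqn:interlace} except $\Delta(t+1,1)\le\Delta(t,1)$, which follows from \eqref{eqn:single} at $d=1$ because $g\ge0$.

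\subsection*{Validity of (1)--(6)}

By Proposition~\ref{pro:reduction}, every term in the theorem is a value of $V$. It is therefore nonrandom and independent of the sales record. So the operators $\ex_{n,t-1}$ and $\ex_{n,t}$ change nothing, and (2), (6) and the case $d'=d$ of (5) are equalities.

Part (3) follows from \eqref{eqn:single}, since $g\ge0$ and $V(\cdot,0)=0$. Part (4) reads $\Delta(t,d)\ge\Delta(t,d+1)$, and (5) with $d'=d-1$ reads $\Delta(t,d)\ge\Delta(t+1,d)$; both are contained in \eqref{eqn:interlace}. Iterating the latter gives $\Delta(t,d)\ge\Delta(T+1,d)=0$, which is (1). $\Box$

\end{document}
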